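# Closure Results for On-line Learning in Terms of Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auer and Long showed that combining $k$ classes with a Boolean function $g$ gives a class whose optimal mistake bound is at most $O(\log k)$ times the sum $D$ of the individual bounds. We determine how far this can be improved for each $g$. For every $g$ that depends on all its arguments, and every list of positive mistake bounds, we find the worst-case mistake bound of the combined class to within an absolute constant factor. When its ratio to $D$ tends to infinity, we find it to within a factor $1+o(1)$. The answer is given by an entropy defined from the sets of arguments to which $g$ is sensitive. If $g$ has sensitivity $s$ and is invariant under a transitive permutation group, and all the individual bounds are $d$, the worst case is $kd(\log_2 s+\log_2\log_2 2s\pm O(1))$. For disjunctions this closes a factor of two left by Geneson and Tang and also identifies the second-order term.

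**Keywords:** Computational learning theory, Mistake bounds, Littlestone dimension, Closure properties, Sensitivity of Boolean functions.

## 1. Introduction

In this paper, we ask which properties of a Boolean function make it expensive as a way of combining classes that are learnable on-line. Learners are deterministic, and their running time is not restricted. We write $\log$ for $\log_2$ and $[k]$ for $\{1,\dots,k\}$.

### 1.1. *The standard mistake-bound model*

An unknown function $f$ is taken from a known class $F$ of functions from $X$ to $\{0,1\}$. In trial $t$, the learner sees an instance $x_t\in X$, predicts $f(x_t)$, and then receives the true value as reinforcement. Let $\mathrm{opt}(F)$ be the least worst-case number of mistakes of any learner. Littlestone [12] showed that $\mathrm{opt}(F)$ is the largest depth of a *shattered tree*. This is a complete binary tree of instances in which the labels along each path agree with some member of $F$.

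### 1.2. *Closure results*

For classes $F_1,\dots,F_k$ on a common domain and $g:\{0,1\}^k\to\{0,1\}$, let
$$\mathrm{COMPOSE}(F_1,\dots,F_k,g)=\{x\mapsto g(f_1(x),\dots,f_k(x)) : f_1\in F_1,\dots,f_k\in F_k\}.$$
For $\vec d=(d_1,\dots,d_k)$, put $D=\sum_i d_i$ and define
$$L(g,\vec d)=\max\{\mathrm{opt}(\mathrm{COMPOSE}(F_1,\dots,F_k,g)) : \mathrm{opt}(F_i)\le d_i\text{ for all }i\}.$$
We write $L(g,d)$ when every $d_i$ equals $d$. Whenever we use this notation, we assume that the $d_i$ are positive integers and that $g$ depends on all its arguments.

Auer and Long [1, Theorems 14 and 15] proved that
$$L(g,\vec d)\le 2.41\lceil 1+\log k\rceil D+1,$$
and gave an example with mistake bound $D$. They remarked that this logarithmic gap carries over to many concrete choices of $g$. Geneson and Tang [8] lowered the upper bound to $(1+o(1))D\log k$. For $k$ a power of two, they also found a $g$ with $L(g,d)\ge\frac12kd\log k$.

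These results leave a factor of two for the worst $g$. They also do not say which functions incur the logarithmic factor.

### 1.3. *Transitive functions*

For $z\in\{0,1\}^k$ and $B\subseteq[k]$, let $z^B$ be $z$ with the bits in $B$ flipped. The *sensitive set* of $g$ at $z$ is
$$S(z)=\{i : g(z^{\{i\}})\ne g(z)\},$$
and the *sensitivity* of $g$ is $s=\max_z|S(z)|$. Call $g$ *transitive* if it is invariant under a transitive group of permutations of its arguments. For $x\ge1$, define
$$\phi(x)=\log x+\log\log 2x .$$
We show that every nonconstant transitive $g$ satisfies
$$kd\,(\phi(s)-19)\le L(g,d)\le kd\,(\phi(s)+7).\tag{1}$$

Thus disjunction, majority and parity all cost $kd(\log k+\log\log k\pm O(1))$. The bound is fine enough to distinguish sensitivity from measures that are polynomially related to it. For example, Rubinstein's function has certificate complexity at least $k/2$, yet it costs only $(\frac12+o(1))kd\log k$.

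### 1.4. *Arbitrary functions*

Without symmetry, the number $s$ does not suffice, and we need the whole family of sensitive sets. Call $\alpha\in(0,1]^k$ *feasible* if
$$\sum_{i\in S(z)}\alpha_i\le1\qquad\text{for all }z\in\{0,1\}^k.$$
Define the *sensitivity entropy*
$$E=E(g,\vec d)=\min_{\alpha\text{ feasible}}\ \sum_{i=1}^k d_i\log\frac1{\alpha_i}.$$
Our main result is that
$$\max\{D,\ E-3D\}\ \le\ L(g,\vec d)\ \le\ E+D\log(1+E/D)+7D.\tag{2}$$
In particular,
$$(E+D)/5\le L(g,\vec d)\le7(E+D),\tag{3}$$
and $L(g,\vec d)=(1+o(1))E$ whenever $L(g,\vec d)/D\to\infty$. One explicit list of classes, depending only on $\vec d$, gives the lower bound for all $g$ at once.

Each side of (2) is attained to within $O(D)$ by examples with $E/D\to\infty$. So the term $D\log(1+E/D)$ can be neither removed from the upper bound nor added to the lower bound.

### 1.5. *Related results and the organization of the paper*

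For the VC-dimension, Eisenstat and Angluin [6] showed that $k$-fold unions can require a logarithmic factor. Ghazi, Golowich, Kumar and Manurangsi [9] gave a counting proof that $L(g,d)=O(kd\log k)$. Their counting inequality already implies the upper bound $kd(\phi(k)+O(1))$, and (1) shows that this is attained.

Our upper bound uses the weighted majority method [13] with subalgorithms that split after a mistake, as introduced by Auer and Long [1]. One could split over the arguments in a certificate and apply Huang's sensitivity theorem [11]. That gives $O(kd\log 2s)$, but not the leading constant. We instead split over minimal sensitive blocks. Chakraborty and Gál [2] bounded the number of such blocks in terms of sensitivity and block size. We need a weighted inequality, and we derive one from a version of the pointwise noise stability lemma of Gopalan, Nisan, Servedio, Talwar and Wigderson [10]. The notion of sensitivity goes back to Cook, Dwork and Reischuk [3].

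The quantity $E/D$ is an entropy with respect to a convex corner, in the sense of Csiszár, Körner, Lovász, Marton and Simonyi [5]. The duality step in Appendix A.1 is a case of their entropy splitting. Lemma 1 is a weak form of known results on asymmetric covering codes [4] and the pathological liar game with one half-lie [7]. We include short proofs of what we use from these sources.

Section 2 illustrates the lower bound technique on disjunctions. Section 3 presents the general bounds, and Section 4 applies them. Section 5 lists open problems. Two proofs are deferred to Appendix A.

## 2. A lower bound for disjunctions

Write $\mathrm{OR}_k$ for the disjunction of $k$ bits, and $\mathrm{OR}_k(F)$ for $\mathrm{COMPOSE}(F,\dots,F,\mathrm{OR}_k)$.

**THEOREM 1** *For all $k\ge2$ and $d\ge1$,*
$$L(\mathrm{OR}_k,d)\ge kd\,(\phi(k)-14).$$
*Furthermore, for each $k\ge2$ there is a single class $F$ with $1\le\mathrm{opt}(F)<\infty$ and*
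$$\mathrm{opt}(\mathrm{OR}_k(F))\ge k\,(\phi(k)-15)\,\mathrm{opt}(F).$$

We first define the classes behind all our lower bounds. The domain is $\{0,1\}^k\times\{0,1,2,\dots\}^k$. We call positive integers *tags*. For a set $T$ of tags, let
$$f_{i,T}(z,u)=z_i\oplus\mathbf 1[u_i\in T],\qquad \mathrm{SPARSE}_{i,d}=\{f_{i,T}:|T|\le d\}.$$
Consider the learner that predicts $z_i$ unless it already knows that $u_i\in T$. Each of its mistakes reveals a new member of $T$, so $\mathrm{opt}(\mathrm{SPARSE}_{i,d})\le d$.

Given $T_1,\dots,T_k$, we say that argument $i$ *owns* the tags in $T_i$. The composed function is
$$(z,u)\mapsto g(z^B),\qquad\text{where }B=\{i: i\text{ owns }u_i\}.\tag{4}$$

Finding the owner of a tag among $m$ candidates takes about $\log m$ trials. Our adversary will be able to spoil any one of these trials by using the *next* tag. Since that tag's owner remains unknown, this costs the adversary nothing, and it gains about $\log\log m$ more mistakes.

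**Lemma 1** *For every nonempty finite set $C$, there are an integer $n\ge\max\{0,\phi(|C|)-6\}$ and sets $A(v)\subseteq C$, indexed by binary strings $v$ of length less than $n$, with the following property. For each $y\in\{0,1\}^n$, some $c\in C$ satisfies*
$$y_t=\mathbf 1[c\in A(y_1\cdots y_{t-1})]$$
*for all $t$ with at most one exception, and $y_t=1$ at the exception. If $|C|=1$, then $n=0$.*

**Proof:** The case $|C|=1$ is immediate. Otherwise let $m=\lfloor\log|C|\rfloor-1$, so that $|C|\ge2^{m+1}$ and $\phi(|C|)<m+2+\log(m+3)$. We regard $\mathbf 1[c\in A(v)]$ as the answer of $c$ after history $v$. Name $2^m$ elements of $C$ by the strings in $\{0,1\}^m$. Each of them gives its name as its first $m$ answers. If $m<8$, then $n=m$ suffices.

Suppose $m\ge8$. Let $b=\lfloor\log m\rfloor-2$ and $n=m+b$. Since $\log(m+3)\le b+4$, we have $n\ge\phi(|C|)-6$. Write $y=pq$, where $p$ has length $m$ and $q$ has length $b$.

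After the history $p$, a named element $c$ answers as follows. If $c$ is obtained from $p$ by changing the $j$th one to zero, where $1\le j\le 2^b$, then its last $b$ answers spell $j-1$ in binary. Otherwise they are zero. This covers every $y=pq$ for which $p$ has at least $2^b$ ones: take $j-1$ to be the number spelled by $q$.

Since $2^b\le m/4$, Hoeffding's inequality bounds the number of remaining strings $y$ by
$$2^b\,2^me^{-m/8}\le 2^m(m/4)e^{-m/8}\le2^m.$$
Give each of them its own unnamed element of $C$, whose answers spell that string. □

As a function of $\log x\ge 0$, the function $\phi$ has derivative between $1$ and $3$. Hence
$$\phi(x)\ge\phi(x')+3\log\theta\qquad\text{if }x,x'\ge1,\ \ 0<\theta\le1,\ \ x\ge\theta x'.\tag{5}$$
We state the next lemma for general $g$, since it is used again in Section 4.

**Lemma 2** *Choose $g$, a point $z$, and a set $P\subseteq S(z)$ of size $m\ge1$. Against any learner, an adversary can force at least $m(\phi(m)-14)$ mistakes, using instances $(z,u)$ that contain only tags it introduces itself. It can give one of these tags to each member of $P$, leaving the rest unowned, so that all its reinforcements agree with (4).*

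**Proof:** The adversary works in stages $r=m,m-1,\dots,1$. At the start of stage $r$, exactly $r$ members of $P$ have not yet received a tag. They are divided into sets $C$ and $C'$ of sizes $\lceil r/2\rceil$ and $\lfloor r/2\rfloor$. There is also a *pending* tag $\ell$, which will be given to a member of $C$. Initially the division is arbitrary and $\ell$ is new.

Take $n$ and $A(\cdot)$ from Lemma 1 for $C$. The stage has $n$ trials. In trial $t$, the adversary picks a new tag $\ell_t$ and presents $(z,u)$, where
$$u_i=\begin{cases}\ell&\text{if }i\in A(y_1\cdots y_{t-1}),\\ \ell_t&\text{if }i\in C',\\ 0&\text{otherwise.}\end{cases}$$
It contradicts the learner's prediction. It sets $y_t=1$ if this reinforcement differs from $g(z)$, and $y_t=0$ otherwise.

After the $n$ trials, it gives $\ell$ to the element $c$ provided by Lemma 1. If there is an exceptional trial $t$, then $\ell_t$ becomes the pending tag. Otherwise a new tag does. The other tags $\ell_t$ are never owned. The next stage uses $(C',C\setminus\{c\})$ in place of $(C,C')$, and these sets have the required sizes. Stage $1$ has no trials, so every exceptional tag does receive an owner.

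We check the reinforcements against (4). In a trial that is not exceptional, $B=\{c\}$ if $y_t=1$, and $B=\emptyset$ if $y_t=0$. In an exceptional trial, $y_t=1$ and $c\notin A(y_1\cdots y_{t-1})$. Then $B$ consists of the one member of $C'$ that receives $\ell_t$ in the next stage. Since $P\subseteq S(z)$, the reinforcement is correct in each case.

By (5) and $m!\ge(m/e)^m$, the number of mistakes is at least
$$\sum_{r=1}^m\bigl(\phi(\lceil r/2\rceil)-6\bigr)\ \ge\ \sum_{r=1}^m\Bigl(\phi(m)+3\log\frac r{2m}-6\Bigr)\ \ge\ m\bigl(\phi(m)-3\log(2e)-6\bigr).$$
This is at least $m(\phi(m)-14)$. □

Different runs of this adversary use disjoint sets of tags, so they can be played one after another.

**Proof of Theorem 1:** For $\mathrm{OR}_k$ we have $S(\vec 0)=[k]$. Run the adversary of Lemma 2 a total of $d$ times with $z=\vec0$ and $P=[k]$. Each argument ends up owning $d$ tags, which proves the first bound.

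For the second, restrict the domain to $z=\vec0$, and let $F=\bigcup_i\mathrm{SPARSE}_{i,d}$ with $d=k^2$. The same adversary shows that $\mathrm{opt}(\mathrm{OR}_k(F))\ge kd(\phi(k)-14)$.

To learn $F$, keep a set of live indices, initially $[k]$, and sets $K_i$, initially empty. Predict $1$ exactly when $u_i\in K_i$ for some live $i$. After a false prediction of $0$, add $u_i$ to $K_i$ for every $i$. After a false prediction of $1$, remove every live $i$ with $u_i\in K_i$.

If the target is $f_{j,T}$, then $K_j\subseteq T$ always holds and $j$ stays live. There are therefore at most $d$ mistakes of the first kind and $k-1$ of the second. So $d\ge(1-1/k)\,\mathrm{opt}(F)$. The second bound is trivial if $\phi(k)<15$, and otherwise it follows from $\phi(k)-14\le k$. □

## 3. Bounds for arbitrary combining functions

### 3.1. *Definitions*

A *sensitive block* at $z$ is a set $B$ with $g(z^B)\ne g(z)$. Let $\mathcal B(z)$ be the family of sensitive blocks at $z$ that are minimal under inclusion.

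For a class $V$, let $V_{x,b}=\{f\in V:f(x)=b\}$, and put $\mathrm{opt}(\emptyset)=-1$. Joining two shattered trees at a new root shows that, for nonempty $V$,
$$\mathrm{opt}(V)\ge1+\min\{\mathrm{opt}(V_{x,0}),\mathrm{opt}(V_{x,1})\}.\tag{6}$$
So if $0\le\mathrm{opt}(V)<\infty$, there is a bit $b$ with $\mathrm{opt}(V_{x,1-b})<\mathrm{opt}(V)$. Fix such a bit and call it $\mathrm{SOA}(V,x)$. It is the prediction of Littlestone's standard optimal algorithm [12].

### 3.2. *An upper bound*

**THEOREM 2** *For every $g$ that depends on all its arguments and all positive integers $d_1,\dots,d_k$,*
$$L(g,\vec d)\le E+D\log(1+E/D)+7D.$$

The proof uses two lemmas. Fix a feasible $\alpha$. Let $U_1,\dots,U_k$ be independent, with $U_i$ uniform on $[0,1/\alpha_i]$. Almost surely they are positive and distinct. For $J\subseteq[k]$, write $J_t=\{j\in J:U_j\le t\}$.

**Lemma 3** *For all $y\in\{0,1\}^k$, $J\subseteq[k]$ and $0\le u\le1$,*
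$$\Pr\bigl[g(y^{J_t})\ne g(y)\text{ for some }t\le u\bigr]\le u.$$

**Proof:** If the value changes by time $u$, then it changes when some $j\in J$ is flipped at a time $U_j\le u$. For fixed $t$, the event $j\in S(y^{J_t})$ is independent of $U_j$, since flipping bit $j$ does not affect whether $j$ is sensitive. The probability is therefore at most
$$\sum_{j\in J}\int_0^u\alpha_j\Pr[j\in S(y^{J_t})]\,dt\ \le\ \int_0^u\mathbf E\Bigl[\sum_{j\in S(y^{J_t})}\alpha_j\Bigr]dt\ \le\ u.\qquad□$$

**Lemma 4** *For every $z$,*
$$\sum_{B\in\mathcal B(z)}\ \prod_{i\in B}\frac{\alpha_i}{2e}\le1.$$

**Proof:** Consider the following random procedure. Start with $R=\{i:U_i\le1/2\}$, and give no output if $g(z^R)=g(z)$. Otherwise, examine the members $i$ of $R$ in decreasing order of $U_i$, deleting $i$ from the current set $R$ if $g(z^{R\setminus\{i\}})\ne g(z)$. Output the final set. By Lemma 3, there is an output with probability at most $1/2$. It thus suffices to show that each $B\in\mathcal B(z)$ is output with probability at least $\frac12\prod_{i\in B}\frac{\alpha_i}{2e}$.

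Fix $B$, and let $J=[k]\setminus B$. Let $\Omega$ be the event that $g(z^{B\cup J_t})\ne g(z)$ for all $t\le1/2$. Lemma 3, applied at $z^B$, gives $\Pr[\Omega]\ge1/2$.

For $i\in B$, let $\tau_i$ be the first $t\le 1/2$ at which
$$g\bigl(z^{(B\setminus\{i\})\cup J_t}\bigr)\ne g(z),$$
or $1/2$ if there is none. By minimality, $g(z^{B\setminus\{i\}})=g(z)$. So Lemma 3 gives $\Pr[\tau_i\le u\mid\Omega]\le2u$ for $u<1/2$. Given $\Omega$, the variable $\tau_i$ therefore stochastically dominates a uniform variable on $[0,1/2]$, and
$$\mathbf E[\ln\tau_i\mid\Omega]\ge\int_0^{1/2}2\ln u\,du=-\ln(2e).\tag{7}$$

Suppose that $\Omega$ holds and $U_i<\tau_i$ for all $i\in B$. The procedure starts with $B\cup J_{1/2}$ and gives an output. We claim that when it examines an element $i$ with $U_i=t$, the current set is $B\cup J_t$. This follows by induction: a member of $J$ is deleted because $\Omega$ holds, and a member $i$ of $B$ is kept because $t<\tau_i$. Hence the output is $B$.

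The event $\Omega$ and the variables $\tau_i$ depend only on $(U_j)_{j\in J}$. By Jensen's inequality and (7), the probability of the output $B$ is at least
$$\Pr[\Omega]\ \mathbf E\Bigl[\prod_{i\in B}\alpha_i\tau_i\Bigm|\Omega\Bigr]\ \ge\ \frac12\prod_{i\in B}\alpha_i\exp\bigl(\mathbf E[\ln\tau_i\mid\Omega]\bigr)\ \ge\ \frac12\prod_{i\in B}\frac{\alpha_i}{2e}.\qquad□$$

**Proof of Theorem 2:** Choose nonempty classes $F_i$ with $\mathrm{opt}(F_i)\le d_i$, a feasible $\alpha$ attaining $E$, and $0<\gamma<1$. The learner keeps a collection of weighted *copies*. Each copy is a tuple $(V_1,\dots,V_k)$ of nonempty subclasses $V_i\subseteq F_i$. At first the only copy is $(F_1,\dots,F_k)$, with weight $1$. A trial with instance $x$ proceeds as follows.

- Each copy forms the vector $z$ with $z_i=\mathrm{SOA}(V_i,x)$ and votes for $g(z)$. The learner predicts by weighted majority.
- If the prediction is correct, nothing changes.
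- Otherwise, each copy that voted incorrectly is replaced by one child for each $B\in\mathcal B(z)$, where $z$ is that copy's vector. In this child, $V_i$ is replaced by $(V_i)_{x,1-z_i}$ for all $i\in B$. Its weight is the parent's weight times $\gamma\prod_{i\in B}\alpha_i/(2e)$. Children with an empty component are discarded.

By Lemma 4, the children of a copy together have at most $\gamma$ times its weight. After $M$ mistakes, the total weight is thus at most $((1+\gamma)/2)^M$.

Let the target be $g(f_1,\dots,f_k)$. We follow a special copy that satisfies $f_i\in V_i$ for all $i$, beginning with the initial copy. When the special copy is replaced, its vote was wrong. So $\{i:f_i(x)\ne z_i\}$ is a sensitive block at $z$, and it contains some $B\in\mathcal B(z)$. The child for $B$ becomes special.

Each such step lowers $\mathrm{opt}(V_i)$ for every $i\in B$. Hence $i$ occurs in at most $d_i$ of the chosen blocks. Blocks are nonempty, so there are at most $D$ steps. The special copy therefore has weight at least $\gamma^D\prod_i(\alpha_i/2e)^{d_i}$, and
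$$M\log\frac2{1+\gamma}\le E+D\log\frac{2e}\gamma .$$

Put $h=E/D$ and $\gamma=1/(6(1+h))$. Then $\log\frac2{1+\gamma}\ge1-\frac32\gamma=\frac{4h+3}{4h+4}$. With $Q=h+\log(1+h)+\log(12e)$, we obtain
$$M/D\le Q+\frac Q{4h+3}.$$
Finally, $\log(12e)<5.1$ and $Q\le2.5h+5.1\le1.7(4h+3)$. So $M/D\le h+\log(1+h)+7$. □

### 3.3. *A lower bound*

The next result matches the leading term of Theorem 2. It is proved in Appendix A.1.

**THEOREM 3** *For every $g$ that depends on all its arguments and all positive integers $d_1,\dots,d_k$,*
$$\mathrm{opt}\bigl(\mathrm{COMPOSE}(\mathrm{SPARSE}_{1,d_1},\dots,\mathrm{SPARSE}_{k,d_k},g)\bigr)\ge\max\{D,\ E-3D\}.$$

Theorems 2 and 3 give (2). For (3), use $E+D=(E-3D)+4D$ on the left and $D\log(1+E/D)\le 1.5E$ on the right.

### 3.4. *The gap between the bounds*

Theorem 5 below shows that transitive functions with equal $d_i$ come within $O(D)$ of the upper bound. Other examples stay within $O(D)$ of the lower bound. The proof of the following is in Appendix A.2.

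**THEOREM 4** *There is a sequence of pairs $(g,\vec d)$ along which $E/D\to\infty$ and $L(g,\vec d)\le E+O(D)$.*

## 4. Applications of the general results

### 4.1. *Transitive functions*

**THEOREM 5** *If $g:\{0,1\}^k\to\{0,1\}$ is nonconstant and transitive, with sensitivity $s$, then for all $d\ge1$,*
$$kd\,(\phi(s)-19)\le L(g,d)\le kd\,(\phi(s)+7).$$

**Proof:** The vector with all $\alpha_i=1/s$ is feasible, so $E\le kd\log s$. The upper bound follows from Theorem 2, and does not use transitivity.

For the lower bound, take a sensitive set of size $s$. Its images under the group are also sensitive sets, and a uniformly random group element gives an image containing any fixed argument with probability $s/k$. Thus any $\rho$ arguments include at least $s\rho/k$ that lie in one sensitive set.

Use this fact repeatedly on the arguments not yet covered. This partitions $[k]$ into nonempty parts, each contained in a sensitive set. Number the arguments $k,k-1,\dots,1$ in the order in which they are covered. The argument numbered $r$ lies in a part of size at least $sr/k$. By (5),
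$$\sum_{\text{parts }P}|P|\,\phi(|P|)\ \ge\ \sum_{r=1}^k\Bigl(\phi(s)+3\log\frac rk\Bigr)\ \ge\ k(\phi(s)-5).$$
Run the adversary of Lemma 2 a total of $d$ times on each part. Each argument receives $d$ tags, and the learner makes at least $kd(\phi(s)-19)$ mistakes. □

### 4.2. *Concrete combining functions*

*Symmetric functions.* Suppose a symmetric function takes different values at Hamming weights $j$ and $j+1$. Then $s\ge\max\{k-j,j+1\}>k/2$. By Theorem 5, every nonconstant symmetric $g$ has $L(g,d)=kd(\phi(k)\pm O(1))$. Since the upper bound of Theorem 5 does not need transitivity, no function of $k$ arguments exceeds this by more than $O(kd)$.

*Rubinstein's function* [14]. Let $k=b^2$ with $b$ even. Divide the arguments into $b$ groups of size $b$, and divide each group into pairs. A group is *satisfied* if its ones form exactly one of its pairs, and $g=1$ if some group is satisfied. This function is transitive.

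If $g(z)=1$, all sensitive arguments lie in one group, and all $b$ of them are sensitive when only that group is satisfied. If $g(z)=0$, each group has at most one sensitive argument, because its satisfying patterns are at distance four from one another. So $s=\sqrt k$, and $L(g,d)=(\frac12+o(1))kd\log k$. On the other hand, the $k/2$ pairs are disjoint sensitive blocks at $\vec0$, so at least $k/2$ arguments must be fixed to certify the value there.

*The address function.* Here $k=a+2^a$, and $a$ address bits select which of $2^a$ data bits is returned. The sensitivity is $a+1$, which is unbounded. But a sensitive set contains only one data bit. We may therefore take $\alpha_i=1/2$ for data bits and $\alpha_i=1/(2a)$ for address bits. This gives $E\le d(2^a+a\log2a)$, so $L(g,d)=\Theta(kd)$ and no logarithmic factor appears.

*Unequal mistake bounds.* If some sensitive set is all of $[k]$, as for disjunction and parity, then feasibility just means $\sum_i\alpha_i\le1$. By Gibbs' inequality,
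$$E=\sum_id_i\log(D/d_i).\tag{8}$$
The factor $\log k$ is thus replaced by the Shannon entropy of $\vec d/D$.

### 4.3. *An unknown combining function*

For a class $G$ of functions on $\{0,1\}^k$, let $\mathrm{COMPOSE}(F_1,\dots,F_k,G)$ be the union of the composed classes over all $g\in G$. The upper bounds in [1, 8] multiply $\mathrm{opt}(G)$ by $\log k$. This factor is unnecessary.

**THEOREM 6** *Choose positive integers $d_1,\dots,d_k$ and $a\le2^k$. The largest value of $\mathrm{opt}(\mathrm{COMPOSE}(F_1,\dots,F_k,G))$, subject to $\mathrm{opt}(F_i)\le d_i$ and $\mathrm{opt}(G)\le a$, is*
$$\Theta\Bigl(a+\sum_id_i\log(2D/d_i)\Bigr),$$
*with absolute implied constants.*

**Proof:** We reweight the splitting argument of [1]. Modify the learner of Theorem 2 so that a copy also holds a subclass $W\subseteq G$, initially $G$, and votes for $b=\mathrm{SOA}(W,z)$. After a mistake, a copy that voted incorrectly gets up to $k+1$ children. Child $i$ replaces $V_i$ by $(V_i)_{x,1-z_i}$ and has weight factor $d_i/(4D)$. The last child replaces $W$ by $W_{z,1-b}$ and has weight factor $1/4$.

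These factors sum to $1/2$, so each mistake multiplies the total weight by at most $3/4$. If the special copy votes incorrectly, then either some $z_i$ is wrong or the target $g$ has $g(z)\ne b$. So one of its children still contains all the target functions. The special weight stays at least $4^{-a}\prod_i(d_i/4D)^{d_i}$, which proves the upper bound.

For the lower bound, taking $G=\{\mathrm{OR}_k\}$ gives at least $\frac15\sum_id_i\log(2D/d_i)$, by (3) and (8). Taking $F_i=\{f_{i,\emptyset}\}$, with $G$ the class of all functions that vanish outside a fixed set of $a$ points, gives $a$. The larger of these two values has the required order. □

## 5. Conclusions and future directions

For a fixed combining function, the sensitive sets determine the worst-case mistake bound of the composed class to within a constant factor. They determine its leading term whenever that term grows faster than $D$. For transitive functions and equal mistake bounds, the sensitivity alone determines it to within $O(D)$.

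We have not determined $L(g,\vec d)$ to within $O(D)$ for every $g$. Theorems 4 and 5 show that both ends of (2) occur, and it would be interesting to know what decides the position between them.

Our upper bound also relies on on-line learners for the component classes. We do not know whether the VC-dimension of the composed class is $O(E+D)$ when the $d_i$ bound only the VC-dimensions of the components.

## Appendix A

### A.1. *Proof of Theorem 3*

Let $H$ be the composition of the classes $\mathrm{SPARSE}_{i,d_i}$ by $g$. We must show that $\mathrm{opt}(H)\ge\max\{D,E-3D\}$.

Given points $z^{(1)},\dots,z^{(D)}\in\{0,1\}^k$, call a word $w\in[k]^D$ *valid* if each letter $i$ occurs exactly $d_i$ times and $w_t\in S(z^{(t)})$ for every $t$.

**Lemma 5** *The points can be chosen so that there are at least $2^Ee^{-D}$ valid words.*

**Proof:** Every argument lies in some sensitive set, so the constraints $\alpha_i\le1$ follow from the other feasibility constraints. The objective $\sum_id_i\ln(1/\alpha_i)$ tends to infinity if any $\alpha_i$ tends to zero. Its minimum is therefore attained at a positive vector $\alpha$.

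The constraints are linear, so the Karush–Kuhn–Tucker conditions apply. They give multipliers $\lambda_z\ge0$, nonzero only when $\sum_{i\in S(z)}\alpha_i=1$, such that
$$\frac{d_i}{\alpha_i}=\sum_{z:\,i\in S(z)}\lambda_z\qquad\text{for all }i.$$
Multiplying by $\alpha_i$ and summing over $i$ gives $\sum_z\lambda_z=D$.

Draw the points independently, choosing $z$ with probability $\lambda_z/D$. Then $\Pr[i\in S(z^{(t)})]=d_i/(D\alpha_i)$. The expected number of valid words is
$$\frac{D!}{\prod_id_i!}\prod_i\Bigl(\frac{d_i}{D\alpha_i}\Bigr)^{d_i}=2^E\cdot\frac{D!}{D^D}\cdot\prod_i\frac{d_i^{d_i}}{d_i!}\ \ge\ 2^Ee^{-D}.\qquad□$$

Fix such points. For $t\in[D]$ and $A\subseteq[k]$, let $x_{t,A}=(z^{(t)},u)$, where $u_i=t$ for $i\in A$ and $u_i=0$ otherwise. For a valid word $w$, let $h_w\in H$ be the function obtained by giving tag $t$ to argument $w_t$, for each $t$. By (4),
$$h_w(x_{t,A})=g(z^{(t)})\oplus\mathbf 1[w_t\in A].\tag{A.1}$$

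At least one valid word $w$ exists. By choosing separately for each $t$ whether to give tag $t$ to $w_t$ or leave it unowned, we realize every labeling of the $D$ instances $x_{t,\{w_t\}}$. Thus $\mathrm{opt}(H)\ge D$.

For a prefix $v$ of a valid word, let $N_v$ be the number of valid words extending $v$, and let $H_v$ be the class of their functions. We show by downward induction on the length $t$ of $v$ that
$$\mathrm{opt}(H_v)\ge\log N_v-(D-t).\tag{A.2}$$
For $t=D$, both sides are zero.

Suppose $t<D$, and let $I$ be the set of letters that can follow $v$. We maintain a partition of $I$ in which each part $A$ has an integer *level* at most $\mathrm{opt}(\bigcup_{i\in A}H_{vi})$. Begin with singletons, giving $\{i\}$ the level $\mathrm{opt}(H_{vi})$.

Whenever two parts $A$ and $A'$ have the same level $j$, merge them into one part of level $j+1$. This is justified by (6): by (A.1), the instance $x_{t+1,A}$ has one label throughout the first part's class and the opposite label throughout the second's.

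Merging preserves the sum of $2^{\text{level}}$ over the parts. When no merge is possible, the levels are distinct, so the largest level $j$ satisfies
$$2^{j+1}>\sum_{i\in I}2^{\mathrm{opt}(H_{vi})}\ge N_v\,2^{-(D-t-1)}.$$
Since $\mathrm{opt}(H_v)\ge j$, this proves (A.2). Taking $v$ to be empty and applying Lemma 5 gives
$$\mathrm{opt}(H)\ge E-D\log e-D\ge E-3D.\qquad□$$

### A.2. *Proof of Theorem 4*

We need examples with $E/D\to\infty$ and $L(g,\vec d)\le E+O(D)$. For large $k$, define a function of $k+2$ arguments by
$$g(z)=\begin{cases}z_{k+1}&\text{if }z_{k+2}=1,\\ z_1\vee\dots\vee z_k&\text{if }z_{k+2}=0.\end{cases}$$
Let $d_{k+1}=N=k\lceil\log\log k\rceil$, and let every other $d_i$ be $1$. Then $D=\Theta(k\log\log k)$.

Since $[k]\subseteq S(\vec0)$, Gibbs' inequality gives $E\ge k\log k$. So $E/D\to\infty$. Every sensitive set is contained in $[k]\cup\{k+2\}$ or in $\{k+1,k+2\}$. Hence the choice $\alpha_i=1/(2k)$ for $i\le k$ and $\alpha_{k+1}=\alpha_{k+2}=1/2$ is feasible, and $E=O(k\log k)$.

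Choose classes with $\mathrm{opt}(F_i)\le d_i$, and fix an optimal learner $A_i$ for each. Suppose their composition shatters a tree of depth $n$. By (3), $n=O(k\log k)$. For each of the $2^n$ paths, fix functions $f_1,\dots,f_{k+2}$ that realize it. Call a trial on that path *selected* if $f_{k+2}$ takes the value $1$ on its instance.

We count paths by encoding them. Suppose we know the set of trials on which $A_i$ errs while learning $f_i$. Then we can compute the values of $f_i$ as the instances arrive, by running $A_i$ and reversing its predictions on those trials. When $d_i=1$, there are at most $n+1$ possible mistake sets.

A path with at least $10N$ selected trials can be decoded from the root, given:

- the mistake set of $A_{k+2}$;
- the mistake set of $A_{k+1}$ when it is run only on the first $10N$ selected trials, recorded as a subset of $[10N]$;
- the labels of the other $n-10N$ trials, in order.

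The second item has at most $\sum_{j\le N}\binom{10N}j\le(10e)^N\le2^{5N}$ values. So there are at most $(n+1)2^{n-5N}$ such paths. For large $k$, this is at most $2^{n-1}$.

Every other path can be decoded from the mistake sets of $A_1,\dots,A_k,A_{k+2}$ and the labels of its selected trials, padded to length $10N$. Therefore
$$2^{n-1}\le(n+1)^{k+1}\,2^{10N}.$$
Using $n=O(k\log k)$, we conclude that
$$n\le1+10N+(k+1)\log(n+1)\le k\log k+O(k\log\log k)\le E+O(D).\qquad□$$
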